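# Exact Fractional Packing of Matroid Bases with Subquadratically Many Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum fractional packings of bases in a capacitated matroid with $n$ elements and rank $k$. An optimal packing can take $\Omega(nk)$ symbols to list, and cutting-plane methods find one with $\tilde O(nk)$ rank queries. We give a randomized polynomial-time algorithm that, with high probability, lists an exactly optimal packing after $\tilde O(nk^{89/90})$ rank queries. Capacities are arbitrary positive integers, and $\tilde O$ hides factors polylogarithmic in $n$ and the largest capacity. The same bound holds for writing a rational point of the base polytope as a convex combination of bases. The saving is in the number of queries and not in the running time.

## 1 Introduction

Packing the bases of a matroid is a basic example of an *implicit* linear program. Let $\mathcal M=(\mathcal N,\mathcal I)$ be a matroid with $n$ elements, rank $k\ge1$ and family of bases $\mathcal B$. Given capacities $c$, we want to

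$$\text{maximize }\sum_{B\in\mathcal B}z_B\quad\text{subject to}\quad\sum_{B\ni e}z_B\le c_e\ \text{ for all }e\in\mathcal N,\qquad z\ge0.$$

The program can have exponentially many variables, and is accessible only through an oracle for $\mathcal M$.

Chekuri and Quanrud [7] obtained a $(1-\epsilon)$-approximation with $\tilde O(nk/\epsilon^2)$ independence queries. For spanning trees they obtained near-linear time, although listing the packing can take quadratic space. Their algorithm derives each tree from the previous one by a few exchanges on average. This relies on the slow movement of multiplicative weights, and comes with a polynomial dependence on $1/\epsilon$. We ask whether the bases of an *exactly* optimal packing can likewise be found for less than the cost of computing each one separately.

**Packing bases exactly.** We work with a rank oracle, which returns the rank $r(S)$ of a set $S$. Throughout, $\tilde O$ hides factors polylogarithmic in $n$ and in the numbers $C$ and $U$ below.

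THEOREM 1.1. *There is a randomized polynomial-time algorithm that, given a rank oracle for $\mathcal M$ and capacities in $\{1,\dots,C\}$, makes $\tilde O(nk^{89/90})$ queries and with high probability outputs a maximum fractional packing of bases, as a list of at most $n+1$ bases with rational weights.*

To our knowledge, the best previous bound is $\tilde O(nk)$. It comes from a cutting-plane method [18, 12] that computes $\tilde O(n)$ minimum weight bases. This is also the worst-case length of the output: take $k-1$ coloops of large capacity and $n-k+1$ parallel elements of unit capacity. Cunningham [9] gave the first strongly polynomial algorithm for the closely related membership problem. Quanrud [16] gave an exact algorithm with $\tilde O(n^{3/2})$ independence queries for integral packings under unit capacities. His exact bounds for general capacities are pseudopolynomial.

Rounding algorithms often begin by decomposing a fractional solution into bases. We obtain the following.

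COROLLARY 1.1. *Let $x$ be a point of the base polytope with common denominator $U$. With high probability, $x$ can be written exactly as a convex combination of bases using $\tilde O(nk^{89/90})$ rank queries and polynomial time.*

COROLLARY 1.2. *With $\tilde O(n^{179/90})$ rank queries and polynomial time, and with high probability, one can test whether a point with common denominator $U$ lies in the independent set polytope. The same holds for finding a minimum fractional cover by bases of demands in $\{1,\dots,C\}$ in a loopless matroid.*

**Overview of techniques.** We keep the cutting-plane method and make each of its iterations cheaper. Before running it we sample about $n/k^{1/90}$ bases, called *anchors*. Each iteration is then answered by changing a small fraction of an anchor. Two ingredients make this possible.

The first is a multiplicative-weights process that produces the anchors. Each round cuts the elements into blocks by weight and optimizes only one random block. Once a base is tight at the block boundaries, its blocks can be changed independently. This independence controls the variance caused by sampling one block.

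The process guarantees that the anchors are good for any *fixed* weight vector, whereas the cutting-plane method chooses its weights adaptively. The second ingredient closes this gap. The minor between two nearly tight sets is almost determined by the elements between them and one base (Lemma 3.1). So the quality of the anchors can be checked by local tests, and there are few enough of these for a union bound.

Once the capacities are nearly satisfied, two deterministic steps make the packing exact.

**Other related work.** For graphs, Chandrasekaran and Sagar [6] compute the strength and the edge loads of an optimal tree packing in almost-linear time, for polynomially bounded capacities. Fleischmann, Saranurak, Wang and Zhou [10] pack disjoint spanning trees in almost-linear time. Both use flow algorithms. For matroid intersection, subquadratic bounds are known with rank queries [4] and with independence queries [2].

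We borrow several tools. Finding exchanges by binary search is from [4, 14]. Sampling entries of a difference of greedy solutions is from [5, 1]. Exponential weights over a continuous domain go back to Cover [8].

**Extensions and related problems.** The exponent is not optimized, and we do not expect it to be tight. We do not know how to obtain the result with an independence oracle, which is the model of [7, 16], or for integral packings with large capacities.

## 2 Cutting-plane framework

We identify sets with their indicator vectors and write $\mathcal Q=[0,1]^{\mathcal N}$. A *mixture* is an explicit convex combination $y=\sum_b\lambda_b b$ of bases. By Carathéodory's theorem we keep at most $n+1$ bases in each mixture. See [17] for standard facts about matroids. All three results follow from a feasibility version.

THEOREM 2.1. *Let $x\in\mathcal Q$ have common denominator $U$, and suppose some mixture $y^*$ satisfies $y^*\le x$. Then such a mixture can be found with high probability, using $\tilde O(nk^{89/90})$ rank queries and polynomial time.*

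On an arbitrary $x$ we stop the algorithm when it exceeds its budget, and we check its output. This gives a feasibility test with one-sided error, which can be reduced by repetition.

A packing of value $\lambda$ exists exactly when $x=\min\{1,c/\lambda\}$ is feasible. By Edmonds' base packing theorem the optimum is $\min_{r(S)<k}c(\mathcal N\setminus S)/(k-r(S))$. This is a fraction in $[1,nC]$ with denominator at most $k$. Binary search identifies it with $O(\log nC)$ tests, and one more call gives Theorem 1.1.

Corollary 1.1 holds because $y\le x$ forces $y=x$ on the base polytope. For Corollary 1.2, note that $y\ge x$ is equivalent to $1-y\le1-x$, and apply Theorem 2.1 to the dual matroid. The covering optimum is $\max_{S\neq\emptyset} c(S)/r(S)$, so the same binary search applies.

The rest of the paper proves Theorem 2.1. We assume that $n$ exceeds an absolute constant.

**Slack and overload.** Let $\hat r(w)$ be the maximum weight of a base under $w$. For $y$ in the base polytope, define

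$$\mathrm{sl}_y(w)=\hat r(w)-\langle y,w\rangle,\qquad f(w)=\hat r(w)-k+\langle x,1-w\rangle .$$

We call $\mathrm{sl}_y$ the *slack*. For a set $S$ it equals $r(S)-y(S)$, and $S$ is *tight* for $y$ if this is zero. By the greedy algorithm, both functions at $w\in\mathcal Q$ are the integrals over $\theta\in[0,1]$ of their values at the level sets $\{w>\theta\}$. Also

$$\mathrm{sl}_y(w)-f(w)=\langle y-x,1-w\rangle.\tag{2.1}$$

Taking $y=y^*$ shows that $f\ge0$ on $\mathcal Q$. Note that $f(\mathcal N)=0$. The *overload* of $y$ is $\sum_e(y_e-x_e)^+$, which is the maximum of (2.1) over $\mathcal Q$.

LEMMA 2.1. *Suppose an oracle returns, for each $w\in\mathcal Q$, a base $B$ with $\langle B-x,1-w\rangle\le\tau$. Then for $0<\delta\le1$, a mixture of overload at most $\tau+\delta$ can be found with $O(n\log(n/\delta))$ oracle calls.*

*Proof.* Run Vaidya's method [18] on $\mathcal Q$, answering each query with the halfspace $\{v:\langle B-x,1-v\rangle\ge\tau\}$. After $O(n\log(n/\delta))$ calls, the part of $\mathcal Q$ lying in all these halfspaces has volume less than $(\delta/n)^n$.

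Suppose every mixture of the returned bases had overload above $\tau+\delta$. By the minimax theorem, some $v\in\mathcal Q$ would have $\langle B-x,1-v\rangle>\tau+\delta$ for every returned $B$. A cube of side $\delta/n$ containing $v$ would then survive, a contradiction. The best mixture is found by linear programming. ∎

**Tightening.** Let $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_p=\mathcal N$ be a chain, with *parts* $T_i\setminus T_{i-1}$. The *tightening* $\tilde B$ of a base $B$ is the greedy base for the order that lists the parts in turn, with the elements of $B$ first within each part. Every $T_i$ is tight for $\tilde B$.

LEMMA 2.2.

*(a) The greedy base for a given order, in a minor of rank $j$, can be found with $O(1+j\log n)$ queries.*

*(b) If $S\subseteq S'$ and $r(S)>|B\cap S'|$, then $O(\log n)$ queries find $e\in S$ and $e'\notin S'$ such that $B+e-e'$ is a base.*

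*(c) In part $i$, tightening adds at most $\mathrm{sl}_B(T_i)$ elements and removes at most $\mathrm{sl}_B(T_{i-1})$. The $j$th added or removed element of a part can be found with $O(\log n)$ queries. If $T_{i-1}\subseteq S\subseteq T_i$, then $|\tilde B\cap S|\ge|B\cap S|$.*

*Proof.* The greedy algorithm accepts $r(P)$ elements of each prefix $P$. So binary search locates accepted and rejected elements. This gives (a) and the query bound in (c).

For (b), binary search finds $e\in S$ outside the span of $B\cap S'$. Order $B$ with $B\cap S'$ first, and let $e'$ end the shortest prefix that spans $e$.

For the counts in (c), let $A$ be the set of elements of $B$ in part $i$. Tightening adds $r(T_i)-r(T_{i-1}\cup A)$ elements there and removes $|A|+r(T_{i-1})-r(T_{i-1}\cup A)$. Now use $r(T_{i-1}\cup A)\ge|B\cap T_i|$. Finally, $S$ has a net gain of $\mathrm{sl}_B(T_{i-1})$ elements inside $T_{i-1}$, and loses at most that many in part $i$. ∎

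**A starting point.** Let $q=\lfloor k^{1/90}\rfloor$. Our budget is $\tilde O(nk/q)$ queries.

LEMMA 2.3. *A mixture of overload at most $\sqrt{kq}$ can be found with $\tilde O(nk/q)$ queries.*

*Proof.* We use online gradient ascent [19] for $R=\lceil n/q\rceil$ rounds, with step $\eta=\sqrt{n/(kR)}$ and $p_1=0$. Let $B_i$ be a minimum weight base under $p_i$, so that $\langle B_i-x,p_i\rangle\le0$. Let $p_{i+1}$ be the projection of $p_i+\eta(B_i-x)$ onto $\mathcal Q$. For $p\in\mathcal Q$,

$$2\eta\langle B_i-x,p-p_{i+1}\rangle\le\|p-p_i\|^2-\|p-p_{i+1}\|^2-\|p_{i+1}-p_i\|^2,$$
$$\langle B_i-x,p_{i+1}\rangle\le\sqrt k\,\|p_{i+1}-p_i\|-\langle x,p_{i+1}-p_i\rangle .$$

Summing gives $\sum_i\langle B_i-x,p\rangle\le n/(2\eta)+\eta kR/2=\sqrt{nkR}$. Return the average of the $B_i$. ∎

## 3 Reducing the overload

In this section and in Section 5, we assume $q\ge\log^2n$ and fix a mixture $y$ with overload $G\in[q^{-2},\sqrt{kq}]$. Put

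$$L=\lceil2\log_2n\rceil,\qquad\alpha=\frac1{100L^3},\qquad\sigma(w)=f(w)+(1-\alpha)G .$$

Then $\sigma\ge G/2$ and $\mathrm{sl}_y\le f+G\le2\sigma$ on $\mathcal Q$. We want to find, for any $w$, a base of slack at most $\sigma(w)$. By (2.1), this is the oracle of Lemma 2.1 with $\tau=(1-\alpha)G$.

**Anchors.** The following theorem is proved in Section 5. We write $\mathrm{avg}_B$ for the average over the anchors.

THEOREM 3.1. *A randomized polynomial-time algorithm makes $\tilde O(nk/q)$ queries and returns $\lceil n/q\rceil$ bases, called anchors, with the following guarantee. Let $\mathcal V\subseteq\mathcal Q$ be any set of at most $\exp(n/q^{29})$ vectors, fixed before the algorithm runs and not necessarily known to it. With high probability,*

*(a) $\mathrm{avg}_B\,\mathrm{sl}_B(S)\le(1+O(1/q))\,\sigma(S)+q^5\sqrt k$ for all $S\subseteq\mathcal N$, and*

*(b) $\mathrm{avg}_B\min\{\mathrm{sl}_B(v),\,q^5\sigma(v)\}\le(1+3/q)\,\sigma(v)$ for all $v\in\mathcal V$.*

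Neither part is enough by itself. The additive error in (a) is far larger than $G$, and the set in (b) is far too small to cover $\mathcal Q$. We show that together they control a repaired version of the slack. For $\mu>0$, let

$$\psi_\mu(B,w)=\min_{A\in\mathcal B}\big\{\mathrm{sl}_A(w)+\mu|A\setminus B|\big\}=\hat r(w)+\mu k-\hat r(w+\mu B).$$

**Local tests.** Let $\mathcal K$ be a matroid on $W\subseteq\mathcal N$, and let $\mathrm{gr}_{\mathcal K}$ denote its greedy base under a fixed tie-breaking order. For $\omega\in\mathbb R^W$ and a base $B$ of $\mathcal M$, put $A=B\cap W$ and

$$\Psi_{\mathcal K}(B,\omega)=\hat r_{\mathcal K}(\omega)+\operatorname{rank}\mathcal K-\hat r_{\mathcal K}(\omega+A)=\int_0^1\big|\mathrm{gr}_{\mathcal K}(\omega+\nu A)\setminus A\big|\,d\nu .\tag{3.1}$$

The second form follows by differentiating $\hat r_{\mathcal K}(\omega+\nu A)$ in $\nu$. The value lies in $[0,\operatorname{rank}\mathcal K]$ and is unchanged when a constant is added to $\omega$. Moreover $\psi_\mu(B,w)=\mu\Psi_{\mathcal M}(B,w/\mu)$.

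For disjoint sets $T,W$ and a base $b$, define

$$\mathcal K_T=(\mathcal M/T)|W,\qquad\mathcal K^b=(\mathcal M/(b\setminus W))|W,\qquad\partial_b(T)=\mathrm{sl}_b(T)+\mathrm{sl}_b(T\cup W).$$

The next lemma lets us replace $\mathcal K_T$ by $\mathcal K^b$, which does not depend on $T$.

LEMMA 3.1. *Let $\omega\in[1,h]^W$ and $v=hT+\omega$, with $\omega$ extended by zeros. For all bases $B$ and $b$,*

*(a) $\Psi_{\mathcal K_T}(B,\omega)\le\mathrm{sl}_B(v)$, and*

*(b) $|\Psi_{\mathcal K_T}(B,\omega)-\Psi_{\mathcal K^b}(B,\omega)|\le\partial_b(T)$.*

*Proof.* (a) Obtain $\omega'$ from $\omega$ by subtracting 1 on $W\setminus B$. Then

$$\Psi_{\mathcal K_T}(B,\omega)=\int_0^h\big[r(T\cup\{\omega>\theta\})-r(T\cup\{\omega'>\theta\})\big]\,d\theta .$$

The first set is $\{v>\theta\}$, and the second contains $B\cap\{v>\theta\}$. So the integrand is at most $\mathrm{sl}_B(\{v>\theta\})$.

(b) Compare both matroids with $\mathcal K_0=(\mathcal M/(b\cap T))|W$, whose rank is at most $r(T\cup W)-|b\cap T|$. Each is obtained by contracting a superset of $b\cap T$. Hence, in any order, its greedy base is a subset of the greedy base of $\mathcal K_0$.

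The rank of $\mathcal K_T$ is $r(T\cup W)-r(T)$, so its greedy base omits at most $\mathrm{sl}_b(T)$ of those elements. The rank of $\mathcal K^b$ is $|b\cap W|$, so its greedy base omits at most $\mathrm{sl}_b(T\cup W)$. Now apply (3.1). ∎

LEMMA 3.2. *With high probability, for all $w\in\mathcal Q$ and $0<\mu\le n$,*

$$\mathrm{avg}_B\,\psi_\mu(B,w)\le(1+O(1/q))\,\sigma(w)+O(\mu k/q^5).$$

*Proof.* For $v\in[0,h]^{\mathcal N}$, write $\sigma_h(v)=h\,\sigma(v/h)=\int_0^h\sigma(\{v>\theta\})\,d\theta$.

A *test* consists of a base $b$ of the mixture $y$, a set $W$ with $|W|\le n/q^{30}$, a height $h\in[1,q+1]$, and $\omega\in[1,h]^W$. We require $h$ and the entries of $\omega$ to be multiples of $1/n$. There are at most $\exp(O(n\log n/q^{30}))\le\exp(n/q^{29})$ tests.

For each test, choose $T^*\subseteq\mathcal N\setminus W$ minimizing $\sigma_h(hT^*+\omega)+\partial_b(T^*)$. Let $v^*=hT^*+\omega$ and put $v^*/h$ in $\mathcal V$. This set does not depend on the anchors, so we may assume the conclusions of Theorem 3.1.

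Fix a test. By Theorem 3.1(b), at most a $2/q^5$ fraction of the anchors have $\mathrm{sl}_B(v^*)>q^5\sigma_h(v^*)$. For these we use $\Psi_{\mathcal K^b}\le|b\cap W|$. For the others we use Lemma 3.1 with $T^*$. This gives

$$\mathrm{avg}_B\Psi_{\mathcal K^b}(B,\omega)\le(1+3/q)\big(\sigma_h(v^*)+\partial_b(T^*)\big)+2|b\cap W|/q^5 .$$

Now let $T$ be *any* set disjoint from $W$. We have $|b\cap W|\le\operatorname{rank}\mathcal K_T+\mathrm{sl}_b(T)$. By the choice of $T^*$ and Lemma 3.1(b),

$$\mathrm{avg}_B\Psi_{\mathcal K_T}(B,\omega)\le(1+3/q)\,\sigma_h(hT+\omega)+4\partial_b(T)+2\operatorname{rank}\mathcal K_T/q^5.\tag{3.2}$$

Given $w$ and $\mu$, round $w/\mu$ and $1/\mu$ down to multiples of $1/n$, obtaining $w'$ and $\Lambda$. Rounding changes $\Psi_{\mathcal M}$ by at most 2. Also $\Sigma:=\sigma_\Lambda(w')\le\sigma(w)/\mu+3$.

Choose breakpoints $0=\theta_0<\dots<\theta_J=\Lambda$ whose interior points are the numbers $\rho,\rho+q,\rho+2q,\dots$ below $\Lambda$. Here $\rho\in(0,q]$ is a multiple of $1/n$. Let $T_0=\mathcal N$ and $T_j=\{w'>\theta_j\}$ for $j\ge1$. Averaging over $\rho$, we can ensure

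$$\sum_{0<j<J}\sigma(T_j)\le\Sigma/q.\tag{3.3}$$

For $1\le j\le J$, let $W_j=T_{j-1}\setminus T_j$ and $h_j=\theta_j-\theta_{j-1}+1$. On $W_j$ let $\omega_j=w'-\theta_{j-1}+1$. Put $v_j=h_jT_j+\omega_j$ and $\mathcal K_j=(\mathcal M/T_j)|W_j$.

Every base of $\bigoplus_j\mathcal K_j$ is a base of $\mathcal M$, and one of them has maximum weight under $w'$. Hence

$$\Psi_{\mathcal M}(B,w')\le\sum_j\Psi_{\mathcal K_j}(B,\omega_j).$$

Comparing level sets and using (3.3),

$$\sum_j\sigma_{h_j}(v_j)=\Sigma+\sum_{0\le j<J}\sigma(T_j)\le(1+1/q)\Sigma+G .$$

If $|W_j|\le n/q^{30}$, apply (3.2) with a base $b$ of $y$ satisfying $\partial_b(T_j)\le\mathrm{sl}_y(T_j)+\mathrm{sl}_y(T_{j-1})$. Such a base exists by averaging. Since $T_0$ and $T_J=\emptyset$ have zero slack, these terms sum to $O(\Sigma/q)$. The ranks of the $\mathcal K_j$ sum to $k$.

At most $q^{30}$ sets $W_j$ are larger. For these, use Lemma 3.1(a) and integrate Theorem 3.1(a) over the level sets of $v_j$. The additive errors total at most $q^{30}(q+1)q^5\sqrt k=O(k/q^5)$.

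Altogether $\mathrm{avg}_B\Psi_{\mathcal M}(B,w')\le(1+O(1/q))\Sigma+O(k/q^5)$. Multiplying by $\mu$ finishes the proof. ∎

**Repairing an anchor.** We now turn Lemma 3.2 into an oracle.

LEMMA 3.3. *Suppose the conclusion of Lemma 3.2 holds. Given $w\in\mathcal Q$, a base of slack at most $\sigma(w)$ can be found with high probability using $\tilde O(k/q)$ queries.*

*Proof.* Write $\sigma=\sigma(w)$. If $\sigma\ge k$, any base will do. Otherwise one of the $O(\log n)$ guesses $\sigma'=2^jG/2\le2k$ lies in $[\sigma,2\sigma]$. We run the two steps below for every guess and return the heaviest base found. Consider a correct guess, and let $\mu=\sigma'q^4/k$.

*Step 1.* For an anchor $B$, round the weights $w+\frac\mu2B$ down to multiples of $\mu/4$. Let $\tilde B$ be the tightening of $B$ along the level sets of the rounded weights, so that $\tilde B$ has maximum rounded weight. Let $A$ be any base, and put $j=|\tilde B\setminus B|$ and $j'=|A\setminus B|$. Then

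$$\langle\tilde B-A,w\rangle+\tfrac\mu2(j'-j)\ge-\tfrac\mu4|A\setminus\tilde B|\ge-\tfrac\mu4(j+j').$$

It follows that $\mathrm{sl}_{\tilde B}(w)+\mu j/4\le\psi_\mu(B,w)$. Also, no single exchange raises the $w$-weight of $\tilde B$ by more than $\mu$.

Since $G\ge q^{-2}$, the chain has $O(k/q^2)$ parts for every guess. We compute $\tilde B$ by Lemma 2.2(c), giving up if $j>k/q^2$. By Lemma 3.2 and Markov's inequality, an $\Omega(1/q)$ fraction of the anchors have $\psi_\mu(B,w)\le(1+O(1/q))\sigma$. These have $j=O(k/q^4)$. We try $\lceil q\log^2n\rceil$ random anchors and keep the heaviest result. With high probability its slack is at most $(1+O(1/q))\sigma$.

*Step 2.* Let $A$ be the current base. The *partners* of $a\in A$ are the elements outside $\mathrm{span}(A-a)$, including $a$ itself. Repeat $\lceil(k/q)\log n\rceil$ times: pick a uniformly random $a\in A$ and replace it by its heaviest partner, found by binary search.

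Let $g(a)$ be the resulting gain. Brualdi's theorem [3] says that the elements of $A$ can be matched to distinct partners in any other base. Hence $\sum_ag(a)\ge\mathrm{sl}_A(w)$.

The bound $g\le\mu$ persists. Suppose $a$ is replaced by $e$, after which $g(e)=0$, and let $a'$ be another element of $A$. If $e$ was not a partner of $a'$, then the partners of $a'$ do not change. Otherwise, each new partner of $a'$ lies outside $\mathrm{span}(A-a-a')$, and so was a partner of $a$ or of $a'$. It is therefore no heavier than $e$ or than the old best partner of $a'$.

So each gain lies in $[0,\mu]$, and has conditional mean at least $\sigma/k$ while the slack exceeds $\sigma$. We need a total gain of $O(\sigma/q)$. By the Chernoff bound for martingales, we fail with probability $\exp(-\Omega(k/q^5))$. ∎

**Putting it all together.** Compute the anchors, and apply Lemma 2.1 with the oracle of Lemma 3.3 and $\delta=\min\{1,\alpha G/2\}$. This uses $\tilde O(nk/q)$ queries and reduces the overload to at most $(1-\alpha/2)G$. Starting from Lemma 2.3 and repeating $O(\alpha^{-1}\log n)$ times gives the following.

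THEOREM 3.2. *If $q\ge\log^2n$, then a mixture of overload at most $q^{-2}$ can be found with high probability using $\tilde O(nk/q)$ queries.*

## 4 From small overload to an exact packing

Once the overload is small, the bases of the mixture can serve as anchors.

LEMMA 4.1. *Suppose we have a mixture $y$ of overload at most $q^{-2}$. Given $w\in\mathcal Q$ and $\delta>0$, a base $B$ with $\langle B-x,1-w\rangle\le\delta$ can be found with $O((k/q)\log n)$ queries.*

*Proof.* Let $S_\theta=\{w>\theta\}$ and $p(\theta)=k-x(\mathcal N\setminus S_\theta)$. Define

$$\rho(\theta)=\max\Big\{\lceil p(\theta)\rceil,\ \max_b|b\cap S_\theta|\Big\},$$

where $b$ ranges over the bases of $y$. The function $\rho$ is nonincreasing and is known without queries. Since $f\ge0$, it satisfies $\rho(\theta)\le r(S_\theta)$. Put

$$d_B(\theta)=(\rho(\theta)-|B\cap S_\theta|)^+,\qquad\Phi(B)=\int_0^1d_B,\qquad\beta=\delta+\int_0^1(\rho-p).$$

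We have $\langle B-x,1-w\rangle=\int_0^1(p(\theta)-|B\cap S_\theta|)\,d\theta$. So it suffices to reach $\Phi(B)\le\beta$. Each exchange below inserts a heavier element than it removes, and so never increases $d_B$.

Let $\mu=\beta q/k$. From each interval $\{\rho=i\}$ with $1\le i\le k$, keep the top portion of length $\mu$, or the whole interval if it is shorter. Let $\Theta$ be the union of the kept portions. The mean of $d_b(\theta)$ over the mixture is $\rho(\theta)-y(S_\theta)\le\rho(\theta)-p(\theta)+q^{-2}$. So some base $b$ of $y$ has

$$\int_\Theta d_b\le\beta+\mu k/q^2=(1+1/q)\beta.$$

Start from $B=b$. In each interval longer than $\mu$, let $\theta$ be the lower end of the kept portion. Apply Lemma 2.2(b) with $S=S'=S_\theta$ until $d_B(\theta)=0$. Within the interval $d_B$ is nondecreasing, so it now vanishes below $\theta$. For the same reason, the total number of exchanges is at most $\mu^{-1}\int_\Theta d_b\le2k/q$. Now $\Phi(B)\le(1+1/q)\beta$.

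The value $\Phi(B)$ is the total length of the $k$ intervals $\{\theta:|B\cap S_\theta|<i\le\rho(\theta)\}$. Take the longest, and apply Lemma 2.2(b) to its smallest and largest level sets. This lowers $d_B$ by one on the whole interval, and so lowers $\Phi$ by at least $\Phi/k$. After at most $\lceil k/q\rceil$ such exchanges, $\Phi(B)\le\beta$. ∎

LEMMA 4.2. *Let $\gamma=1/(3n^2U)$ and $\delta=\gamma/(2n^3)$. Given a mixture $y$ of overload at most $\delta$, a mixture of overload zero can be found with $O(n\log n)$ queries.*

*Proof.* Move the weight of each base of weight at most $\delta$ to the base of largest weight. The resulting mixture $y'$ has overload at most $2n^2\delta$.

If $f(S)=0$, then $\mathrm{sl}_y(S)\le\delta$, so $S$ is tight for every base of $y'$. By (2.1), $y'(\mathcal N\setminus S)=x(\mathcal N\setminus S)$.

Call a base *large* if its weight in $y'$ is at least $\gamma$. Call an element *free* if $x_e-y'_e\ge\gamma$. Call a set *closed* if it contains all free elements and is tight for all large bases. A closed set has $f(S)\le(n+1)k\gamma+n\gamma<1/U$, and therefore $f(S)=0$.

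If a set is not tight for some large base $b$, then Lemma 2.2(b) finds a base $b+e-e'$ with $e$ in the set and $e'$ outside it. We record this as an arc $(e,e')$.

Starting with the free elements, add heads of such arcs until the set is closed. Call the result $T_0$. Each of its elements is reachable from a free element.

For the remaining elements we use the path-based search for strong components [11]. Maintain a closed set $T$, initially $T_0$, and a stack of strongly connected groups, each with an arc to the next. If the stack is empty, push any element outside $T$. Let $H$ be the top group.

- If $T\cup H$ is closed, pop $H$ and add it to $T$. Both $T$ and $T\cup H$ were closed, so $y'(H)=x(H)$.
- Otherwise find an arc $(e,e')$ leaving $T\cup H$. Since $T$ is tight, $e\in H$. If $e'$ is on the stack, merge all groups from that of $e'$ up to $H$. If not, push $\{e'\}$.

The search takes $O(n)$ steps of $O(\log n)$ queries each.

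Sending flow along an arc $(e,e')$ means shifting that much weight from $b$ to $b+e-e'$. Flow along a path thus moves load from its last element to its first. Move the overload in $T_0$ to free elements. Within each popped group, move the overload to the underloaded elements.

With simple paths, the total flow over all arcs is at most $2n^3\delta=\gamma$. So no base gets negative weight, and no free element becomes overloaded. ∎

*Proof of Theorem 2.1.* If $q\ge\log^2n$, apply Theorem 3.2. Then apply Lemma 2.1 with the oracle of Lemma 4.1, reaching the overload required by Lemma 4.2.

If $q<\log^2n$, apply Lemma 2.1 directly with a maximum weight base as the oracle. By (2.1) this oracle has $\tau=0$, and the cost is $\tilde O(nk)=\tilde O(nk/q)$. In both cases we finish with Lemma 4.2. ∎

## 5 Sampling the anchors

It remains to prove Theorem 3.1. We keep the notation of Section 3, and set

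$$m=q^5,\qquad\epsilon=q^{-2},\qquad\eta=\alpha^2/q^4,\qquad R=\lceil nq^4/\alpha^4\rceil .$$

We use the following facts from Lovász and Vempala [13]. A density on $\mathcal Q$ proportional to $e^{-V}$, with $V$ convex, efficiently computable and polynomially Lipschitz, can be sampled in polynomial time up to inverse-polynomial total variation distance. A real log-concave variable $\zeta$ with mean $\bar\zeta$ and standard deviation $s$ satisfies

$$\Pr[\zeta\ge\bar\zeta+s/10]\ge\tfrac14,\qquad\Pr[|\zeta-\bar\zeta|>\lambda s]\le e^{1-\lambda}.\tag{5.1}$$

The first bound holds because $\Pr[\zeta\ge\bar\zeta]\ge1/e$ and the density is at most $1/s$.

**The process.** There are $R$ rounds. Round $i$ produces a convex loss $\hat\ell_i$ on $\mathcal Q$. Let $\pi_i$ be the density proportional to $\exp(-\eta\sum_{j<i}\hat\ell_j)$. Let $Z(v)=\langle x-y,1-v\rangle/G$, so that $Z\ge-1$ on $\mathcal Q$. Round $i$ proceeds as follows.

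1. By sampling, estimate the mean and covariance of $\pi_i$ to within $n^{-5}$ in each entry. Let $w\in\mathcal Q$ be the estimated mean and $S_\theta=\{w>\theta\}$. Call a linear function *calm* if its estimated standard deviation is at most $200q^2$.

2. Choose $\Gamma$ uniformly from $\{2^jG:0\le j<L\}$. Let $\Theta=\{\theta:\Gamma/2\le\mathrm{sl}_y(S_\theta)<\Gamma\}$.

3. Split $[0,1]$ into $m$ equal cells. A cell is *crowded* if $r(S_\theta)$ changes by more than $8k/m$ across it. In each cell $u$, draw two independent uniform points, and call them $\theta_u^-\le\theta_u^+$. The cell is *active* if it is not crowded and both points lie in $\Theta$.

4. Take the chain of sets $S_{\theta_u^\pm}$ over the active cells. Let $\tilde y=\sum_b\lambda_b\tilde b$ be obtained by tightening each base of $y$ along this chain, and put $t=\tilde y-y$. For active $u$, let $E_u=S_{\theta_u^-}\setminus S_{\theta_u^+}$, let $a_u$ be the greedy base of $(\mathcal M/S_{\theta_u^+})|E_u$ under $w$, and put $d_u=a_u-\tilde y|_{E_u}$. For inactive $u$, put $d_u=0$. These objects are defined but not yet computed.

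5. Compute an estimate $\hat t$ of $t$, as described below. Put $\hat d_u=a_u-(y+\hat t)|_{E_u}$ for active $u$, and $\hat d_u=0$ otherwise. Define $X(v)=\langle t,v\rangle/\Gamma$ and $Y_u(v)=m\langle d_u,v\rangle/\Gamma$. Define $\hat X$ and $\hat Y_u$ likewise from $\hat t$ and $\hat d_u$.

6. Choose one cell $u$ uniformly at random, compute $\hat Y_u$, and set

$$\hat\ell_i=Z+\begin{cases}\epsilon\hat X^+&\text{if }\hat X\text{ is not calm},\\(1+\epsilon)\hat X+\epsilon\hat Y_u^+&\text{if }\hat X\text{ is calm and }\hat Y_u\text{ is not},\\(1+\epsilon)\hat X+\hat Y_u&\text{if both are calm.}\end{cases}$$

Let $\chi$ and $\chi_u$ indicate that $\hat X$ and $\hat Y_u$ are calm. All these indicators are determined before step 6. Let $\ell_i$ be given by the same case of the formula, with $X$ and $Y_u$ in place of their estimates.

To estimate $t$, let $D=\sum_j\mathrm{sl}_y(T_j)\le2m\Gamma$, summed over the sets of the chain. Draw a triple $(b,j,l)$ with $1\le l\le\mathrm{sl}_b(T_j)$, giving it probability $\lambda_b/D$. Form the vector with entry $D$ at the $l$th element added to $b$ in part $j$, and entry $-D$ at the $l$th element removed in part $j+1$. Omit an entry if its element does not exist. By Lemma 2.2(c), this vector has mean $t$ and costs $O(\log n)$ queries. Let $\hat t$ be the average of $m^6$ independent copies, or $0$ if $D=0$.

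To draw an anchor, choose a uniformly random round, and draw $b$ from the mixture $y$. With probability $1-\chi G/\Gamma$, return $b$. Otherwise tighten $b$, replace $\tilde b\cap E_u$ by $a_u$ for every active $u$ with $\chi_u=1$, and return the result. We draw $\lceil n/q\rceil$ anchors independently.

A round costs $\tilde O(m^6+k/m)=\tilde O(k/q^5)$ queries, and an anchor costs $\tilde O(k)$. The total is $\tilde O(nk/q)$.

**Analysis.** The first lemma expresses the independence of the blocks. Write $s(v)=\mathrm{sl}_y(v)/G$.

LEMMA 5.1. *Every anchor is a base. In every round and for all $v\in\mathcal Q$,*

$$X(v)+\frac1m\sum_uY_u(v)^+\le s(v),\qquad|X(v)|\le4m .$$

*The expected slack at $v$ of an anchor drawn from round $i$ is $Gz_i(v)$, where*

$$z_i(v)=s(v)-\chi\Big(X(v)+\frac1m\sum_u\chi_uY_u(v)\Big).$$

*Proof.* A tightened base is a base of the direct sum of the minors along the chain. Any of its blocks can be replaced by another base of the corresponding minor. So $y+t+\sum_{u\in A}d_u$ lies in the base polytope for every set $A$ of cells.

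Take $A=\{u:\langle d_u,v\rangle>0\}$ and use $\Gamma\ge G$ to get the first inequality. The second follows from $\|t\|_1\le2D$. The formula for $z_i$ is linearity of expectation. ∎

Next we show that each round makes progress at its own point $w$. Write $\langle a\rangle=\min\{1,a\}$.

LEMMA 5.2. *We have $X(w)\ge0$ and $Y_u(w)\ge0$. Conditioned on $w$,*

$$\mathbb E\big[\langle Z(w)\rangle+\langle X(w)\rangle+\langle Y_u(w)\rangle\big]\ge-1+4\alpha .$$

*Proof.* By Lemma 2.2(c), $0\le t(S_\theta)\le\mathrm{sl}_y(S_\theta)$ for all $\theta$. Let $I_u=[\theta_u^-,\theta_u^+]$. For active $u$,

$$X(w)=\frac1\Gamma\int_0^1t(S_\theta)\,d\theta,\qquad Y_u(w)=\frac m\Gamma\int_{I_u}\big(\mathrm{sl}_y(S_\theta)-t(S_\theta)\big)\,d\theta .$$

Both are nonnegative, which settles the case $Z(w)\ge-7/8$.

Restricting these integrals to $\Theta$ leaves values of at most 1. On $\Theta$, the two integrands sum to at least $\Gamma/2$. Therefore

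$$\langle X(w)\rangle+\frac1m\sum_u\langle Y_u(w)\rangle\ge\frac12\sum_{u\text{ active}}|I_u\cap\Theta|.\tag{5.2}$$

Suppose $Z(w)<-7/8$. Since $Z\ge-1$, the thresholds with $Z(S_\theta)\le-1/2$ have measure at least $3/4$. At these thresholds $\mathrm{sl}_y(S_\theta)\ge G/2$, by (2.1). Crowded cells have measure at most $1/8$.

Let $\beta$ be the fraction of cell $u$ that lies in $\Theta$, or 0 if $u$ is crowded. Its mean over $u$ and $\Gamma$ is at least $5/(8L)$. Cell $u$ contributes $\beta^3/(3m)$ in expectation to the sum in (5.2), since three uniform points of the cell must lie in $\Theta$ with the third between the other two. By convexity, the right side of (5.2) has mean at least $\frac16(5/(8L))^3\ge4\alpha$. ∎

Define $\mathrm{err}_i(v)=|\hat X(v)-X(v)|+\max_u|\hat Y_u(v)-Y_u(v)|$, so that $|\hat\ell_i-\ell_i|\le2\,\mathrm{err}_i$. We write $\mathrm{avg}_i$ for the average over the rounds.

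LEMMA 5.3. *With high probability, $\mathrm{err}_i(w)\le q^{-2}$ in every round, and $\mathrm{avg}_i\,\mathrm{err}_i(v)\le q^{-2}$ for all $v\in\mathcal Q$.*

*Proof.* Fix $v$ before $\hat t$ is drawn. Each of the $m+1$ differences is the deviation from its mean of an average of $m^6$ independent terms in $[-2m^2,2m^2]$. Hoeffding's lemma gives $\mathbb E\exp(m\,\mathrm{err}_i(v)/2)=O(m)$, conditioned on the past.

So the first claim fails in a given round with probability $O(m)e^{-q^3/2}$. The second fails at a given $v$ with probability $(O(m)e^{-q^3/2})^R$. Since $\mathrm{err}_i$ is convex, a union bound over the $2^n$ vertices of $\mathcal Q$ suffices. ∎

LEMMA 5.4. *With high probability, $\mathrm{avg}_i\,\ell_i(v)\ge-1+\alpha$ for all $v\in\mathcal Q$.*

*Proof.* Assume that the estimates in step 1 are accurate and that the conclusion of Lemma 5.3 holds. The coefficient vectors of $Z$, $\hat X$ and $\hat Y_u$ have $\ell_1$ norm at most $n^2$. So under $\pi_i$, the functions $\hat X$ and $\hat Y_u$ have standard deviation $O(q^2)$ if calm and at least $100q^2$ otherwise. Their means are at least $-1$.

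We replace $\hat\ell_i$ by a smaller function $g$, one term at a time.

- Keep the terms that are linear in a calm function.
- Truncate a term $\epsilon\hat X^+$ or $\epsilon\hat Y_u^+$ at 8. By (5.1), its mean is still at least 2.
- Keep $Z$ if its standard deviation is at most $100q^2$. Otherwise truncate it at 8, which leaves a mean of at least 1.

In every case,

$$\mathbb E_{\pi_i}g\ge\langle Z(w)\rangle+\langle X(w)\rangle+\langle Y_u(w)\rangle-O(q^{-2}).$$

By (5.1), $g$ has exponential tails at scale $O(q^2)$ around its mean. Since $\eta q^2=o(1)$,

$$\log\mathbb E_{\pi_i}e^{-\eta\hat\ell_i}\le-\eta\,\mathbb E_{\pi_i}g+O(\eta^2q^4).$$

Sum over the rounds, and apply Lemma 5.2 with Azuma's inequality. Using $\eta q^4=\alpha^2$ and $q^{-2}=o(\alpha)$, we get with high probability

$$\log\int_{\mathcal Q}\exp\Big(-\eta\sum_i\hat\ell_i\Big)\le-\eta R(-1+3\alpha).$$

On the other hand, restrict the integral to a cube of side $n^{-O(1)}$ containing $v$. This shows that the left side is at least $-\eta\sum_i\hat\ell_i(v)-O(n\log n)$. Since $n\log n/(\eta R)=o(\alpha)$, we obtain $\mathrm{avg}_i\,\hat\ell_i(v)\ge-1+2\alpha$. Lemma 5.3 completes the proof. ∎

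*Proof of Theorem 3.1.* For a given $v$, put $\varphi=\sigma(v)/G$, so that $\varphi\ge1/2$ and $s(v)\le2\varphi$. Let

$$\xi_i=s(v)+Z(v)-\ell_i(v).$$

By (2.1), $s(v)+Z(v)=f(v)/G$. So Lemma 5.4 gives $\mathrm{avg}_i\,\xi_i\le\varphi$ for all $v$ simultaneously. It remains to compare $\xi_i$ with $z_i(v)$. Let $\mathbb E_u$ denote expectation over the cell chosen in step 6, given everything earlier.

*Part (b).* Lemma 5.1 gives $\mathbb E_u\xi_i\ge z_i(v)-\epsilon s(v)$, whether or not $\hat X$ is calm. It also gives $\xi_i\ge-M$ for some $M=\Theta(m^2\varphi)$ with $M\ge q^5\varphi$.

Let $\xi'_i=\min\{\xi_i,2mM\}$. If the truncation affects any cell, then $\mathbb E_u\xi'_i\ge M$. In either case,

$$\mathbb E_u\xi'_i\ge\min\{z_i(v),q^5\varphi\}-2\epsilon\varphi .$$

The range of $\xi'_i$ is $O(m^3\varphi)$. By Azuma's inequality, the average of the $\xi'_i$ is within $\varphi/q$ of the average of their conditional means, except with probability $\exp(-\Omega(R/(m^6q^2)))\le\exp(-n/q^{28})$. Then

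$$\mathrm{avg}_i\min\{z_i(v),q^5\varphi\}\le(1+2/q)\varphi.$$

By concavity, a random anchor has $\mathbb E\min\{\mathrm{sl}_B(v),q^5\sigma(v)\}\le(1+2/q)\sigma(v)$. By Hoeffding's inequality, the average over the anchors exceeds its mean by more than $\sigma(v)/q$ with probability at most $\exp(-n/q^{13})$. A union bound over $\mathcal V$ proves (b).

*Part (a).* Let $v=S$ be a set. For the cell $u$ chosen in round $i$, define the linear function

$$N_i=\chi\Big(\chi_uY_u-\frac1m\sum_{u'}\chi_{u'}Y_{u'}\Big).$$

From the definitions and Lemma 5.1,

$$z_i(S)\le\xi_i+N_i(S)+\epsilon\big(4m+Y_u(S)^+\big).\tag{5.3}$$

Put $\varrho=s(S)+4m$. By Lemma 5.1, the variable $Y_u(S)^+/(m\varrho)$ lies in $[0,1]$ and has conditional mean at most $1/m$. Using $e^a\le1+2a$ on $[0,1]$, its sum over the rounds exceeds $2R/m+2n$ with probability at most $e^{-2n}$. So with high probability, $\mathrm{avg}_i\,Y_u(S)^+\le4q\varrho$ for all $S$. The last term of (5.3) then averages $O(\varphi/q+q^4)$.

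The coefficient vectors of the functions $GN_i$ are martingale differences of Euclidean norm $O(m\sqrt k)$. By Azuma's inequality in Euclidean space [15], a sum of $j$ martingale differences of norm at most $a$ has norm $O(a\sqrt{j\log n})$ with high probability. Hence, for all $S$,

$$G\,\mathrm{avg}_i\,N_i(S)=O\big(m\sqrt{nk\log n/R}\big)\le q^3\sqrt k .$$

The same inequality shows that the average of the anchors is within $\ell_1$ distance $O(\sqrt{kq\log n})$ of its expectation. Multiplying (5.3) by $G$ and averaging gives

$$\mathrm{avg}_B\,\mathrm{sl}_B(S)\le(1+O(1/q))\,\sigma(S)+O\big(q^4G+q^3\sqrt k\big).$$

Since $G\le\sqrt{kq}$, the last term is at most $q^5\sqrt k$. ∎
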